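# Causal Discovery from a Single Snapshot of Analytic Time Series with Threshold Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a conditionally stationary time series, each variable carries a hidden state that selects its outgoing causal effects. Existing identifiability results require the joint law of a trajectory, which destructive measurements such as single-cell sequencing cannot supply. We show that the law at one time can be enough. We consider scalar variables, Gaussian noise, analytic invertible mechanisms, and state probabilities that have a jump or a kink as a function of their own variable. Under explicit non-degeneracy conditions and dominant self-effects, one snapshot identifies the number of states, the noise covariance and the conditional summary graph, whatever the initial law. Suppose further that each variable has a silent state, and that its state depends only on its present value and acts only on other variables. Under one more separation condition, a steady-state snapshot then identifies all mechanisms and state probabilities, and hence the law of whole trajectories. No sparsity, acyclicity or additivity is assumed. For binary threshold networks with isotropic noise, at least one edge and a growth bound on the coupling, the dynamics are identified without the non-degeneracy conditions. For ReLU networks in this class in which every variable has a child, we give a root-$n$ consistent estimator over compact parameter sets, assuming finite variance.

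## 1. Introduction

Causal discovery from time series relies on following the same unit through time. In many applications this is impossible. Sequencing destroys the cell that it measures, so the data form a *snapshot*: independent draws from the law of the process at one time. Snapshots generally do not determine dynamics, because a circulation that preserves the law leaves no trace in them (Weinreb et al., 2018).

Three remedies have been studied: (1) restricting the dynamics to be gradient or linear (Lavenant et al., 2021; Guan et al., 2026; Recke et al., 2026); (2) adding interventions (Salehkaleybar, 2026); and (3) constraining the mechanisms by a given graph (Schwank & Drton, 2026b). These works assume a fixed causal structure. Balsells-Rodas et al. (2025) instead let each variable switch its outgoing edges through a hidden state, and identify the resulting *conditional summary graph* from trajectories. Gene regulation is one of their main applications, but they must use simulated cells that can be measured repeatedly.

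We show that hidden switching can itself remove the need for trajectories. When a state responds to its own variable through a threshold, that threshold leaves a singular surface in the next snapshot, once the noise is deconvolved. The surfaces meet in corners, and the curves leaving a corner display the outgoing edges of each variable. We treat both kinds of feedback distinguished by Balsells-Rodas et al. (2025).

**States determined:** each state depends only on the present value of its variable, possibly at random.

**States recurrent:** each state also depends on the history, as in hysteresis.

All results concern scalar variables, Gaussian noise, and analytic invertible mechanisms that increase in their own variable. Our contributions are as follows.

- We identify the conditional summary graph, the number of states and the noise covariance from one snapshot, without stationarity. This needs non-degenerate corners and dominant self-effects (Theorem 4.1(i)).
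- When each variable can be silent and states act only on other variables, we identify all mechanisms up to one change of units per variable, for determined or binary states. For determined states and under a separation condition, a steady state identifies the entire model (Theorem 4.1(ii, iii)).
- We show that *every* binary threshold network with isotropic noise, an edge and a growth bound is determined by its steady state (Theorem 4.2). We also obtain a root-$n$ estimator for a ReLU subclass (Theorem 4.3).
- We show that Theorem 4.2 fails if a state may act on its own variable, or if the mechanisms are only smooth (Section 6).

## 2. Background

### 2.1 Conditionally Stationary Time Series

Let $X_t\in\mathbb R^N$, $N\ge2$, have hidden states $S_t\in\{0,\dots,K-1\}^N$. A value $s$ of $S_t$ is a *regime*. Our assumption labels differ from those of Balsells-Rodas et al. (2025).

**(m1) Gaussian additive noise.** We have
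$$X_{t+1}=f_{S_t}(X_t)+\varepsilon_{t+1},$$
where $\varepsilon_{t+1}\sim\mathcal N(0,\Sigma)$ is independent of the past and $\Sigma\succ0$.

**(m2) State-dependent children.** There are sets $\mathcal C^{(i)}_k\subseteq\{1,\dots,N\}\setminus\{i\}$ such that the component $f^{(j)}_s(x)$ depends only on $x_j$ and on those $x_i$ with $j\in\mathcal C^{(i)}_{s_i}$.

The family $(\mathcal C^{(i)}_k)$ is the conditional summary graph. Cycles are allowed.

### 2.2 Snapshots

A snapshot is the law of $X_{t+1}$ for one $t\ge2$. It is a *steady state* if $X_t$ has the same law. The only fact we use about earlier times is that $X_t=\mu+\varepsilon_t$, with $\mu$ determined by the history before $t$. The time $t$ and the law of $\mu$ are unknown.

We write $p$ for the density of $X_t$ and $q$ for that of $f_{S_t}(X_t)$. The snapshot has density $q*\gamma_\Sigma$, where $\gamma_\Sigma$ is the noise density. For a diffeomorphism $f$ and a function $a$, put $f_\#a=(a\circ f^{-1})\,|\det Df^{-1}|$. Finally, $H(z)=\mathbf 1\{z>0\}$.

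## 3. Threshold Feedback

### 3.1 Mechanisms and Gates

**(m3) Analytic invertible mechanisms.** Each $f_s$ is a real-analytic diffeomorphism of $\mathbb R^N$, and $\partial_jf^{(j)}_s>0$ for all $j$.

A small Euler step of an analytic Lipschitz vector field has this property.

**(m4) Gates with breaks.** Given $X_t$ and the earlier history, the states $S^{(i)}_t$ are independent, and $S^{(i)}_t=k$ with probability $\pi_{ik}(X_t^{(i)}\mid m)$. The *memory* $m$ is any finite-valued function of the history before $t$; values of probability zero are discarded. Each gate has the form
$$\pi_{ik}(z\mid m)=B_{ik}(z\mid m)+\sum_{\theta\in\Theta_{ik}}J_{ik\theta}(z\mid m)\,H(z-\theta),\tag{1}$$
where $\Theta_{ik}$ is finite and non-empty, and the functions $B$ and $J$ are bounded and analytic on $\mathbb R$.

The gates are *determined* if there is no memory. Form (1) includes hard thresholds, hysteresis, and the softmax of a ReLU network with a kink. A gate may be continuous, since $J_{ik\theta}$ may vanish at $\theta$.

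The next assumption is not needed for identifying the graph.

**(m5) Silence and outgoing control.** State $0$ is *silent*, meaning that $\mathcal C^{(i)}_0=\emptyset$ for all $i$. Moreover, $f^{(j)}_s$ does not depend on $s_j$.

The second requirement holds for the message-passing decoder of Balsells-Rodas et al. (2025). We write $f_0$ for the mechanism of the all-silent regime. It acts on each coordinate separately.

### 3.2 Corners

**Definition 3.1 (Corner).** A *corner* is a pair $(s,\theta)$ with $\theta\in\prod_i\Theta_{i,s_i}$. Its *vertex* is $f_s(\theta)$, and its $i$-th *ridge* is the curve $f_s(\theta+\mathbb Re_i)$. Its *amplitude* is
$$a_{s,\theta}(x)=\sum_m p_m(x)\prod_iJ_{i,s_i,\theta_i}(x_i\mid m),\qquad p_m(x)=\mathbb E\big[\gamma_\Sigma(x-\mu)\mathbf 1\{\text{memory}=m\}\big].$$

### 3.3 Threshold Networks

**Definition 3.2 (Threshold network).** A *threshold network* satisfies (m1–m5) with $K=2$, $S^{(i)}_t=H(X^{(i)}_t-\theta_i)$ and $\Sigma=\sigma^2I$. Its children sets are the smallest ones compatible with (m2), and at least one is non-empty. For some $c<1/2$ and $C<\infty$,
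$$\|f_s(x)-f_0(x)\|_\infty\le c\,\|f_0(x)\|_\infty+C\quad\text{for all }s,x.\tag{2}$$

Bounded interactions always satisfy (2). Another example is the *ReLU network*
$$X_{t+1}=F_\vartheta(X_t)+\varepsilon_{t+1},\qquad F_\vartheta(x)=\Lambda x+b+W(x-\theta)_+,\tag{3}$$
with $\vartheta=(\Lambda,b,W,\theta,\sigma^2)$. Here $\Lambda$ is positive diagonal, $W$ has zero diagonal and no zero column, $\|W\Lambda^{-1}\|_\infty<1/2$, and $\sigma>0$.

**Objective.** Given independent draws $Y_1,\dots,Y_n$ from a steady state, define
$$\Psi_n(\vartheta)(\xi)=\frac1n\sum_{a=1}^n\Big(e^{\mathrm i\xi\cdot Y_a}-e^{-\sigma^2|\xi|^2/2}\,e^{\mathrm i\xi\cdot F_\vartheta(Y_a)}\Big).\tag{4}$$
We minimise $\|\Psi_n(\vartheta)\|$, with the norm of $L^2(\mathcal N(0,I))$. Its square is a closed-form double sum of Gaussian kernels, with no sum over regimes.

## 4. Theoretical Considerations

The first condition below is that of Balsells-Rodas et al. (2025).

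**(a1) Unique indexing.** For each $i$, the sets $\mathcal C^{(i)}_0,\dots,\mathcal C^{(i)}_{K-1}$ are distinct.

**(a2) Non-degenerate corners.**

- **(a2.1)** Distinct corners have distinct vertices.
- **(a2.2)** No amplitude vanishes identically.
- **(a2.3)** Along the $i$-th ridge of any corner $(s,\theta)$, every coordinate $j\in\mathcal C^{(i)}_{s_i}$ is non-constant.

**(a3) Dominant self-effects.** At every corner, $\partial_if^{(i)}_s(\theta)>|\partial_if^{(j)}_s(\theta)|$ for all $j\ne i$.

**(a4) Separated ridges.** No ridge of one regime contains a vertex of another.

*Remark.* Condition (a2.3) is a form of faithfulness, and (a3) holds for small Euler steps. For determined gates, (a2.2) only says that no $J_{ik\theta}$ is identically zero.

Under (a1), the separation conditions are generic in the following sense. Add $d_s=\sum_id_{i,s_i}$ to $f_s$, where $d_{ik}$ is a constant vector supported on $\mathcal C^{(i)}_k$. For $s\ne s'$, the linear map $d\mapsto d_s-d_{s'}$ is non-zero, so (a2.1) holds for almost every $d$. If every non-empty children set has at least two elements, this map has rank at least two. Its value then misses any fixed ridge, or translate of one, for almost every $d$, which gives (a4).

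**Theorem 4.1.** *Let two models, the second marked by hats, satisfy (m1–m4) and (a1–a3). Suppose that they have the same snapshot.*

*(i) Then $\Sigma=\hat\Sigma$ and $K=\hat K$. After the states of each variable are relabelled, $\mathcal C^{(i)}_k=\hat{\mathcal C}^{(i)}_k$ for all $i,k$.*

*(ii) Suppose also that both satisfy (m5), and that the gates are determined or $K=2$. Then there is a map $\phi(x)=(\phi_1(x_1),\dots,\phi_N(x_N))$, with each $\phi_i$ an increasing analytic diffeomorphism, such that*
$$f_s=\hat f_s\circ\phi\quad\text{for every regime }s.$$

*(iii) Suppose that both satisfy (m5) and (a4) and have determined gates. Then $\phi_\#p=\hat p$, and $\pi_{ik}=\hat\pi_{ik}\circ\phi_i$ away from the breaks. If the snapshot is a steady state of both models, then $\phi$ is the identity, so the two models give the same law to $(X_u,S_u)_{u\ge t}$.*

In (ii), the maps $f_s\circ f_0^{-1}$ are identified exactly, so knowledge of the $N$ univariate self-dynamics determines all $K^N$ mechanisms. Some ambiguity is unavoidable when the law of $\mu$ is free. Translating the unobserved $X_t$, together with the mechanisms and gates, leaves the snapshot unchanged.

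*Proof sketch.* Appendix A gives the full proof, in four steps.

1. A corner prevents the Fourier transform of $q$ from decaying rapidly in any open cone. This identifies $\Sigma$, and hence $q$ (Lemma A.1).
2. An iterated jump of $q$ at a vertex isolates one corner from all the regimes that overlap there (Lemma A.2). It recovers the ridges and the transported amplitude, and the ridges give the graph (Proposition A.3).
3. A variable's state does not affect its own update. In any regime, the updates of the non-silent variables are therefore known from regimes with more silent variables. The remaining updates follow by matching conditional quantiles (Lemma A.4). This induction is what handles cycles.
4. Iterated jumps along the ridges recover the gates.

Condition (a2.1) excludes dynamics that are continuous across hard thresholds, such as (3), where all vertices coincide. The next theorem covers them, and needs none of (a1–a4).

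**Theorem 4.2.** *Suppose that two threshold networks have a common steady state or, more generally, the same law of $X_t$ and the same law of $X_{t+1}$. Then $\sigma=\hat\sigma$, $f_s=\hat f_s$ for all $s$, and $\theta_i=\hat\theta_i$ for every variable that has a child. In particular, their transition kernels coincide.*

**Theorem 4.3.** *Let $\mathcal K$ be a compact set of parameters of ReLU networks (3). Let $Y_1,\dots,Y_n$ be independent draws from a finite-variance steady state of $\vartheta^*\in\mathcal K$. Then every measurable minimiser $\hat\vartheta_n$ of $\|\Psi_n\|$ over $\mathcal K$ satisfies*
$$\mathbb E\|\hat\vartheta_n-\vartheta^*\|^2\le C/n,$$
*where $C$ depends on the true model and on $\mathcal K$.*

These results differ from earlier theory in three ways.

- **No trajectories.** The conditional summary graph is obtained from one marginal law, with $K$ and $\Sigma$ unknown.
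- **No given graph.** The graph may be complete, and each mechanism may be a non-additive function of all $N$ variables.
- **The state law is included.** Balsells-Rodas et al. (2025) leave its identification open even from trajectories. Under the conditions of Theorem 4.1(iii), it follows from one steady state.

## 5. Related Work

Identifiability of switching models has been established for analytic Gaussian transitions (Balsells-Rodas et al., 2024), several lags and recurrent switching (Balsells-Rodas et al., 2026a,b), and exponential families (Hulsman et al., 2026). All of these results use joint laws across time.

For snapshots, Guan et al. (2026) identify linear diffusions from a time course of marginals, and Recke et al. (2026) study the steady states of linear autoregressions. The closest results are those of Schwank & Drton (2026a,b), who recover nonparametric drifts from a stationary density. Their main theorem for cyclic systems fixes a graph without 2-cycles. We learn the graph and allow all cycles, but we need discrete time and threshold feedback, so neither result contains the other. Bakhtin et al. (2020) study the forward problem of which singularities random switching creates in an invariant density.

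Several of our tools have precedents.

- Barin-Pacela et al. (2024) use axis-aligned discontinuities of a latent density to identify quantised factors under one unknown diffeomorphism. Here the breaks come from the gates, and $K^N$ diffeomorphisms are superposed.
- Recovering vertices from an integral transform is familiar for polytopes (Gravin et al., 2012), and Lemma A.1 is a wave front set argument (Hörmander, 1990).
- The iterated jump is a curved analogue of the flag functionals of Hadwiger (1957).
- Quantile matching is the uniqueness argument for triangular transport (Rosenblatt, 1952).
- Fitting dynamics by a kernel measure of non-stationarity follows Lorch et al. (2024).

## 6. Counterexamples

**No switching.** Take $K=1$, $\Sigma=I$ and $f(x)=Ox/2$ with $O$ orthogonal. The steady state is $\mathcal N(0,\frac43I)$ for every $O$, so the graph is not identified. This example is classical.

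The next two examples modify the threshold network with $N=2$, $\theta=0$ and
$$f_s(x)=\big(x_1/2+s_2(1+x_2/8),\ \ x_2/2+s_1(1+x_1/8)\big).$$
It has a steady state $p$, by the usual drift and minorisation argument. Let $R_s$ be the quadrant on which regime $s$ acts, and put $g_s=f_{s\#}p$.

**A state that acts on its own variable.** Let $h=x_1x_2e^{-|x|^2}p^2$ and $v=p^{-1}(\partial_2h,-\partial_1h)$. This field is analytic, non-zero and tangent to both axes. It is bounded with bounded derivatives, because $p$ is a Gaussian convolution.

Since $\operatorname{div}(pv)=0$, its flow $\Phi_\tau$ preserves $p$ and each quadrant. Replacing $f_{11}$ by $f_{11}\circ\Phi_\tau$ therefore changes the dynamics and keeps the steady state. For small $\tau$, only the second part of (m5) is violated.

**Smooth mechanisms.** The square $U=(0,1)^2$ lies in both $f_{10}(R_{10})$ and $f_{01}(R_{01})$. Take a non-zero $\chi\in C_c^\infty(U)$ and put $e=\tau\,\partial_1\partial_2\chi$ with $\tau$ small. This function integrates to zero on every horizontal and vertical line.

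Let $G$ be the increasing rearrangement along vertical lines from $g_{10}$ to $g_{10}+e$. Let $G'$ be the one along horizontal lines from $g_{01}$ to $g_{01}-e$. Both are smooth, $C^1$-close to the identity, and equal to it outside $U$.

Replace $f_{10}$ by $G\circ f_{10}$ and $f_{01}$ by $G'\circ f_{01}$, and update $f_{11}$ as (m5) requires. The last change takes place outside $R_{11}$. The two perturbations of $q$ cancel, so $p$ is still a steady state. Only analyticity is violated.

## 7. Conclusions

Threshold feedback records the state-dependent graph in each marginal law. Together with silent states and outgoing control, it also removes the circulations that normally make a steady state ambiguous.

The results have limits. They do not cover vector-valued or unobserved variables, graphs that vary across the population, or gates without a break, such as logistic gates and exogenous Markov chains. The nonparametric theorems use deconvolution and analytic continuation, and we claim no rates for them. Theorem 4.3 does not control how its constant depends on $N$, or the cost of global optimisation.

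## A. Identifiability Proofs

### A.1 Preliminaries

Each $p_m$ is a Gaussian convolution, so it is positive, integrable and analytic. By (m4),
$$q=\sum_sf_{s\#}\Big(\sum_mp_m\prod_i\pi_{i,s_i}(x_i\mid m)\Big).$$
Expanding (1) expresses $q$ as a finite sum of *terms*
$$b(y)\prod_{i\in I}H\big((f_s^{-1}y)_i-\theta_i\big),\qquad I\subseteq\{1,\dots,N\},\quad\theta_i\in\Theta_{i,s_i},\tag{5}$$
with $b$ analytic on $\mathbb R^N$. The terms with $|I|=N$ correspond to the corners, and have $b=f_{s\#}a_{s,\theta}$.

A factor in (5) is *active* at $y$ if its argument vanishes there. Inactive factors are constant near $y$. The arguments of the active factors of a term have independent differentials. By (a2.1), exactly one term has $N$ active factors at a vertex, and none has at any other point.

### A.2 Identifiability of the Noise

**Lemma A.1.** *Under the hypotheses of Theorem 4.1(i), $\Sigma=\hat\Sigma$ and $q=\hat q$ almost everywhere.*

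*Proof.* Write $\mathcal Fq(\xi)=\int e^{\mathrm i\xi\cdot y}q(y)\,dy$. Equality of the snapshots gives
$$\mathcal Fq(\xi)=\mathcal F\hat q(\xi)\,e^{-\xi^\top(\hat\Sigma-\Sigma)\xi/2}.$$
Suppose that the open cone $\Gamma=\{\xi:\xi^\top(\hat\Sigma-\Sigma)\xi>0\}$ is non-empty. For $\xi\in\Gamma$ and $\chi\in C_c^\infty$,
$$\mathcal F(\chi q)(r\xi)=(2\pi)^{-N}\!\int\mathcal F\chi(\zeta)\,\mathcal Fq(r\xi-\zeta)\,d\zeta=O(r^{-L})\quad\text{for every }L.\tag{6}$$
Indeed, for small $\delta$ the second factor is $O(e^{-cr^2})$ on $|\zeta|\le\delta r$. Elsewhere it is at most $1$, and the first factor decays rapidly.

Take a corner $(s,\theta)$ with vertex $y$ and amplitude $a$. By (a2.2) and analyticity, $a$ vanishes at $\theta$ to some finite order $n\ge0$. Hence
$$P(\eta)=\sum_{|\alpha|=n}\partial^\alpha a(\theta)\prod_i\eta_i^{-\alpha_i-1}$$
is a non-zero Laurent polynomial. Choose $\xi\in\Gamma$ such that $\xi\cdot\partial_if_{s'}(f_{s'}^{-1}y)\ne0$ for all $i,s'$, and such that $P(\eta)\neq0$ at $\eta=Df_s(\theta)^\top\xi$. Choose $\chi$ equal to $1$ near $y$, with support so small that these derivatives stay non-zero and the inactive factors stay constant on it.

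In the contribution of each term to (6), change variables by its mechanism $f_{s'}$. The phase becomes $\varphi=\xi\cdot f_{s'}$. If the term has fewer than $N$ active factors, the integrand is smooth in some variable. Repeated integration by parts in that variable gives $O(r^{-L})$ for every $L$.

For the remaining term, translate $\theta$ to $0$. Write $(\chi\circ f_s)\,a=\sum_{|\alpha|=n}x^\alpha w_\alpha$, with $w_\alpha$ smooth, supported in $f_s^{-1}(\operatorname{supp}\chi)$, and $w_\alpha(0)=\partial^\alpha a(0)/\alpha!$. In one variable, with $\mathcal Dv=(v/\varphi')'$, integration by parts gives
$$\int_0^\infty ve^{\mathrm ir\varphi}\,dx=e^{\mathrm ir\varphi(0)}\sum_{k<L}\Big(\frac{\mathrm i}r\Big)^{k+1}\frac{\mathcal D^kv(0)}{\varphi'(0)}+O(r^{-L}).$$
For $v=x^\ell w$, the summands with $k<\ell$ vanish, and the next is $\ell!\,w(0)\,(\mathrm i/(r\varphi'(0)))^{\ell+1}$. All coefficients are smooth in the other variables, so we may apply the formula to each variable in turn. This yields
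$$\mathcal F(\chi q)(r\xi)=e^{\mathrm ir\xi\cdot y}\,(\mathrm i/r)^{N+n}P(\eta)+O(r^{-N-n-1}),$$
which contradicts (6). Hence $\hat\Sigma\preceq\Sigma$. By symmetry the covariances are equal, and so $\mathcal Fq=\mathcal F\hat q$. ∎

### A.3 Iterated Jumps

Fix analytic coordinates $u=(u_1,\dots,u_N)$ centred at a point $y$. The *leading monomial* $cu^\alpha$ of a non-zero analytic germ $h$ is the one with the lexicographically smallest exponent, where $\alpha_1$ is minimised first. For $\epsilon\in\{\pm1\}^N$, put $\operatorname{sgn}_\epsilon h=\operatorname{sgn}(c\,\epsilon^\alpha)$.

Any finite set of germs takes these signs simultaneously on open sets arbitrarily near $y$. To see this, choose positive integers $w_k$ with $w_k>\sum_{l>k}w_l\alpha_l$ for each of their leading exponents $\alpha$. Along the curve $u_k=\epsilon_k\tau^{w_k}$, each germ equals $c\,\epsilon^\alpha\tau^{w\cdot\alpha}(1+O(\tau))$.

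Let $Q=\sum b\prod_lH(h_l)$ be a finite sum with analytic germs $b$ and $h_l\not\equiv0$. Define the analytic germs
$$Q_\epsilon=\sum b\prod_lH(\operatorname{sgn}_\epsilon h_l),\qquad \Delta^n_uQ=\sum_{\epsilon_1,\dots,\epsilon_n=\pm1}\epsilon_1\cdots\epsilon_n\,Q_{(\epsilon_1,\dots,\epsilon_n,1,\dots,1)}.$$
The germ $Q_\epsilon$ agrees with $Q$ on a non-empty open set. If $Q=0$ almost everywhere, the identity theorem therefore gives $Q_\epsilon=0$. Thus $\Delta^n_u$ is linear and depends only on the function $Q$, not on its representation. Also,
$$\Delta^n_u\Big(b\prod_{k\le n}H(u_k)\Big)=b.\tag{7}$$

**Lemma A.2.** *Let $Q=b\prod_{l\in I}H(h_l)$, where the $h_l$ vanish at $y$ and have independent differentials there. If $\Delta^n_uQ\ne0$, there are distinct $l_1,\dots,l_n\in I$ such that, near $y$,*
$$\{h_{l_1}=\dots=h_{l_k}=0\}=\{u_1=\dots=u_k=0\}\quad\text{for all }k\le n.$$

*Proof.* The product $\prod_lH(\operatorname{sgn}_\epsilon h_l)$ depends on each of $\epsilon_1,\dots,\epsilon_n$, since otherwise the alternating sum would vanish.

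Suppose that $l_1,\dots,l_{k-1}$ have been found, and that the leading monomial of each $h_{l_j}$ is a constant multiple of $u_j$. Let $L=\{u_1=\dots=u_{k-1}=0\}$. By independence, every other $h_l$ restricts to $L$ with non-zero differential. Its leading monomial is therefore that of its restriction.

Dependence on $\epsilon_k$ forces one of these monomials, say that of $h_{l_k}$, to contain $u_k$. By lexicographic minimality, $u_k$ then divides $h_{l_k}|_L$. The quotient is non-zero at $y$, because the differential is non-zero. So $h_{l_k}|_L$ has the same zeros as $u_k$, and its leading monomial is a constant multiple of $u_k$. This completes the induction. ∎

### A.4 Identifiability of the Conditional Summary Graph

**Proposition A.3.** *Under the hypotheses of Theorem 4.1(i), the two models have the same vertices. Let $(s,\theta)$ and $(\hat s,\hat\theta)$ share a vertex, and put $\psi=\hat f_{\hat s}^{-1}\circ f_s$. Then:*

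1. *$\psi$ maps $\{x_i>\theta_i\}$ onto $\{x_i>\hat\theta_i\}$ for every $i$;*
2. *the $i$-th ridges of the two corners coincide for every $i$;*
3. *$f_{s\#}a_{s,\theta}=\hat f_{\hat s\#}\hat a_{\hat s,\hat\theta}$ on $\mathbb R^N$.*

*Proof.* Let $y=f_s(\theta)$. Let $u$ consist of the functions $h_i=(f_s^{-1})_i-\theta_i$, in any order. By Lemma A.2, terms with fewer than $N$ active factors contribute nothing to $\Delta^N_u$. By (7) and (a2.2),
$$\Delta^N_uq=f_{s\#}a_{s,\theta}\ne0.$$
Since $q=\hat q$, some term of $\hat q$ has $N$ active factors at $y$. It belongs to a corner $(\hat s,\hat\theta)$, which is unique by (a2.1). By symmetry, the two sets of vertices are equal.

Put $\hat h_l=(\hat f_{\hat s}^{-1})_l-\hat\theta_l$. Ordering $u$ with $h_i$ first, Lemma A.2 shows that $\{h_i=0\}$ equals some $\{\hat h_l=0\}$ near $y$. This holds for every $i$, so $D\psi(\theta)$ is a permutation matrix times an invertible diagonal matrix.

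Hence each column of $Df_s(\theta)$ is a multiple of a column of $D\hat f_{\hat s}(\hat\theta)$. By (a3), the entry of largest modulus in any column is the diagonal one, and it is positive. So $D\psi(\theta)$ is positive diagonal, and $H(\hat h_i)=H(h_i)$ near $y$. Applying (7) to $\hat q$ gives claim 3 near $y$, and analyticity extends it to $\mathbb R^N$.

The function $\psi_i-\hat\theta_i$ vanishes on an open part of the hyperplane $\{x_i=\theta_i\}$, and hence on all of it. The same reasoning applies to $\psi^{-1}$. So $\psi$ maps this hyperplane onto $\{x_i=\hat\theta_i\}$. It preserves the two sides because $\partial_i\psi_i(\theta)>0$, which gives claim 1. Intersecting $N-1$ of the hyperplanes gives claim 2. ∎

**Proof of Theorem 4.1(i).** Lemma A.1 identifies $\Sigma$. By (m2) and (a2.3), the coordinates $j\ne i$ that vary along the $i$-th ridge of $(s,\theta)$ are exactly those in $\mathcal C^{(i)}_{s_i}$. Every pair $(i,k)$ occurs in some corner, because the break sets are non-empty. Proposition A.3 therefore gives $\{\mathcal C^{(i)}_k\}_k=\{\hat{\mathcal C}^{(i)}_k\}_k$ for each $i$.

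By (a1), $K=\hat K$ and a unique relabelling matches the states. After this relabelling, corners that share a vertex have the same regime. ∎

### A.5 Identifiability of the Mechanisms

Let $A(s)=\{i:s_i\ne0\}$, and let $s^i$ denote $s$ with variable $i$ silenced. Call a family $(f_s)$ of $C^1$ diffeomorphisms *outgoing* if every $f^{(j)}_s$ depends only on $x_j$ and $x_{A(s)}$, has positive derivative in $x_j$, and does not depend on $s_j$. Assumptions (m2), (m3) and (m5) imply this.

Call a family $(\nu_s)$ of finite measures *compatible* if each is equivalent to Lebesgue measure and $d\nu_s/d\nu_0$ depends only on $x_{A(s)}$.

We use the following fact repeatedly. If a coordinatewise strictly increasing map $\psi$ preserves a probability measure equivalent to Lebesgue measure, then it is the identity. Indeed, each marginal distribution function $G_j$ is strictly increasing and satisfies $G_j\circ\psi_j=G_j$.

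**Lemma A.4 (Silencing).** *Let $(f_s)$ and $(\hat f_s)$ be outgoing, and let $(\nu_s)$ and $(\hat\nu_s)$ be compatible. If $f_{s\#}\nu_s=\hat f_{s\#}\hat\nu_s$ for all $s$, then $f_s=\hat f_s\circ\phi$ for all $s$, where $\phi=\hat f_0^{-1}\circ f_0$.*

*Proof.* The map $\phi$ is coordinatewise increasing, and $\phi_\#\nu_0=\hat\nu_0$. Replace $\hat f_s$ by $\hat f_s\circ\phi$ and $\hat\nu_s$ by $\phi^{-1}_\#\hat\nu_s$. The hypotheses are preserved, and now $\hat f_0=f_0$ and $\hat\nu_0=\nu_0$. We prove $f_s=\hat f_s$ by induction on the size of $A=A(s)$.

For $l\in A$, the induction hypothesis gives
$$f^{(l)}_s=f^{(l)}_{s^l}=\hat f^{(l)}_{s^l}=\hat f^{(l)}_s.$$
So the $A$-components of both maps are one function $U(x_A)$.

The Jacobian of $f_s$ is block triangular, so $U$ is a local diffeomorphism and has discrete fibres. Moreover, $U^{-1}(y_A)\times\mathbb R^{A^c}=f_s^{-1}(\{y_A\}\times\mathbb R^{A^c})$ is connected. Hence $U$ is injective.

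It follows that $\psi=\hat f_s^{-1}\circ f_s$ fixes $x_A$. For $j\notin A$, the identity $\hat f^{(j)}_s(x_A,\psi_j)=f^{(j)}_s(x_A,x_j)$ shows that $\psi_j$ depends only on $(x_A,x_j)$ and increases strictly in $x_j$.

Finally, $\psi_\#\nu_s=\hat\nu_s$. By compatibility, both measures have the conditional law $\nu_0(\cdot\mid x_A)$ given $x_A$. For almost every $x_A$, the coordinatewise increasing map $\psi(x_A,\cdot)$ preserves this law, and so is the identity. By continuity, $\psi=\mathrm{id}$. ∎

**Proof of Theorem 4.1(ii).** Let $\theta^s_i=\min\Theta_{i,s_i}$. Among the corners of regime $s$, the corner $(s,\theta^s)$ is the one whose orthant $\{x>\theta\}$ contains all the others. By claim 1 of Proposition A.3, it shares its vertex with $(s,\hat\theta^s)$.

Put $\nu_s=|a_{s,\theta^s}|\,dx$, and define $\hat\nu_s$ likewise. Claim 3 gives $f_{s\#}\nu_s=\hat f_{s\#}\hat\nu_s$. These measures are finite because the functions $J$ are bounded. They are equivalent to Lebesgue measure because the amplitudes are analytic and non-zero.

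It remains to check compatibility. For determined gates,
$$\frac{d\nu_s}{d\nu_0}=\prod_{i\in A(s)}\frac{|J_{i,s_i,\theta^s_i}(x_i)|}{|J_{i,0,\theta^0_i}(x_i)|}.$$
For $K=2$, the identity $\pi_{i0}+\pi_{i1}=1$ and (a2.2) show that the two states have the same breaks and opposite functions $J$. Hence $\nu_s=\nu_0$. In both cases Lemma A.4 applies. ∎

### A.6 Identifiability of the Gates

**Proof of Theorem 4.1(iii).** Pull the second model back by $\phi$, setting $\tilde p=\phi^{-1}_\#\hat p$ and $\tilde\pi_{ik}=\hat\pi_{ik}\circ\phi_i$. The two representations of $q$ now have the same mechanisms and the same breaks. At each corner, with abbreviated indices, claim 3 of Proposition A.3 reads
$$p\prod_lJ_l(x_l)=\tilde p\prod_l\tilde J_l(x_l).\tag{8}$$

The mixed partial derivatives of $\log(\tilde p/p)$ therefore vanish on a dense open set, and hence everywhere. So $\tilde p=p\prod_lv_l(x_l)$ for positive analytic functions $v_l$. Then (8) gives $v_l\tilde J_l=c_lJ_l$, with constants whose product is $1$. The state and break of one variable can be changed while the others are held fixed, so $c_l$ depends only on $l$.

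Fix $i$ and $k$, a corner $(s,\theta)$ with $s_i=k$, and a point $x^*\in\theta+\mathbb Re_i$ with $x^*_i\notin\Theta_{ik}$. At $f_s(x^*)$, use the coordinates $u=f_s^{-1}-x^*$, with the $i$-th one last.

Suppose that a term of regime $s'$ has non-zero $\Delta^{N-1}_u$. By Lemma A.2, some ridge of $s'$ shares an arc with the ridge $\{u_1=\dots=u_{N-1}=0\}$. These $N-1$ analytic functions then vanish along the whole ridge of $s'$, including its vertex. By (a4), $s'=s$.

Only regime $s$ contributes, so computing $\Delta^{N-1}_uq$ in both representations gives
$$p\,\pi_{ik}\prod_{l\ne i}J_l=\tilde p\,\tilde\pi_{ik}\prod_{l\ne i}\tilde J_l\quad\text{near }x^*.$$
Hence $c_i\pi_{ik}=v_i\tilde\pi_{ik}$ away from the breaks. Summing over $k$ gives $v_i=c_i$. Therefore $\tilde\pi_{ik}=\pi_{ik}$ and $\tilde p=p$.

At a common steady state, $\hat p=p$. Then $\phi$ preserves $p$, and so is the identity. ∎

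### A.7 Identifiability of Threshold Networks

**Proof of Theorem 4.2.** Let $R_s$ be the orthant on which regime $s$ acts, and put $g_s=f_{s\#}p$. Each $g_s$ is positive and analytic, and
$$q=\sum_sg_s\,\mathbf 1_{f_s(R_s)}.$$

*Step 1: each regime acts alone somewhere.* For $y=f_s(x)$, condition (2) gives
$$\|f_0(x)-y\|_\infty\le\frac{c}{1-c}\|y\|_\infty+\frac C{1-c},\qquad\frac c{1-c}<1.$$
Each component of $f_0$ is an increasing bijection of $\mathbb R$. So the following holds in both models for large $M$ and every $s$. If $\|y\|_\infty=|y_l|=M$, then $(f_s^{-1}y)_l$ lies strictly beyond both $\theta_l$ and $\hat\theta_l$, on the side given by the sign of $y_l$.

Consequently, near the point $M(2s-\mathbf 1)$ only regime $s$ contributes. There, $q=g_s$ and $\hat q=\hat g_s$.

*Step 2: the noise.* Suppose that $q$ agrees almost everywhere with an analytic function. Step 1 then gives $g_s=g_0$ for all $s$. Apply Lemma A.4 to $(f_s)$ and the constant family $(f_0)$, with all measures equal to $p$. It gives $f_s=f_0$ for all $s$, contrary to the existence of an edge. So $q$ is not analytic.

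If $\hat\sigma>\sigma$, then $q$ is a Gaussian convolution of $\hat q$ and is analytic, which we have just excluded. By symmetry, $\sigma=\hat\sigma$ and $q=\hat q$.

*Step 3: the mechanisms.* By Step 1 and analyticity, $g_s=\hat g_s$ for all $s$. Lemma A.4 gives $f_s=\hat f_s\circ\phi$ with $\phi_\#p=p$. Hence $\phi=\mathrm{id}$.

*Step 4: the thresholds.* Suppose that $\theta_i<\hat\theta_i$, and take any $s$ with $s_i=1$. By Step 1, only $s$ and $s^i$ contribute near the segment from $M(2s^i-\mathbf 1)$ to $M(2s-\mathbf 1)$. There, the equality $q=\hat q$ reads
$$g_{s^i}\,\mathbf 1\{\theta_i<(f_{s^i}^{-1})_i\le\hat\theta_i\}=g_s\,\mathbf 1\{\theta_i<(f_s^{-1})_i\le\hat\theta_i\}\quad\text{almost everywhere}.$$
By the intermediate value theorem, the indicator on the left equals $1$ near some point of the segment. Since $g_{s^i}>0$, we get $g_s=g_{s^i}$ there, and hence everywhere.

The family $s\mapsto f_{s^i}$ is outgoing, so Lemma A.4 gives $f_s=f_{s^i}$ for all $s$. Thus variable $i$ has no child, and its threshold does not enter the transition kernel. The case $\hat\theta_i<\theta_i$ is symmetric. ∎

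## B. Proof of the Estimation Rate

**Proof of Theorem 4.3.** Let $p$ be the steady state and put $\Psi=\mathbb E\Psi_n$. The equation $\Psi(\vartheta)=0$ says that $p$ is a steady state of $\vartheta$. By Theorem 4.2, its only solution in $\mathcal K$ is $\vartheta^*$.

The summand in (4) is Lipschitz in $\vartheta$ on bounded sets, with constant $C(1+|\xi|^2)(1+|Y_a|)$. It is almost surely differentiable at $\vartheta^*$. By dominated convergence, $\Psi$ is continuous, and is differentiable at $\vartheta^*$.

*The derivative is injective.* Suppose that it vanishes in the direction $(\dot\Lambda,\dot b,\dot W,\dot\theta,\dot v)$, where $v=\sigma^2$. Let $\dot f_s$ be the corresponding derivative of the affine map $f_s$, and put $V_s=\dot f_s\circ f_s^{-1}$. Fourier inversion gives
$$\tfrac{\dot v}2\nabla^2q=\operatorname{div}\sum_sg_sV_s\mathbf 1_{f_s(R_s)}$$
as distributions, where $\nabla^2$ is the Laplacian. By Step 1 of Section A.7 and analyticity, $\frac{\dot v}2\nabla^2g_s=\operatorname{div}(g_sV_s)$ on $\mathbb R^N$ for each $s$. Therefore, for $Z\sim g_s$,
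$$\mathbb E\big[\tfrac{\dot v}2\nabla^2h(Z)+V_s(Z)\cdot\nabla h(Z)\big]=0\tag{9}$$
for all test functions $h$. Since second moments are finite, a cutoff argument extends (9) to quadratic $h$ and to $h=e^{\mathrm i\xi\cdot y}$.

In the silent regime, $V_0(y)=Dy+d$ with $D$ diagonal. Suppose that $\dot v\ne0$. After negating the direction if necessary, $\dot v>0$. Taking $h=(y_j-\mathbb EZ_j)^2$ gives $\dot v+2D_{jj}\operatorname{Var}Z_j=0$, so $D_{jj}<0$. Taking exponentials shows that $\varphi=\mathcal Fg_0$ satisfies
$$D\xi\cdot\nabla\varphi=\big(\tfrac{\dot v}2|\xi|^2-\mathrm i\,d\cdot\xi\big)\varphi.$$
Integrating along $e^{\tau D}\xi$, which tends to $0$, shows that $\varphi$ is the exponential of a quadratic. So $g_0$ and $p$ are Gaussian. Since $p=q*\gamma_{\sigma^2I}$, the density $q$ is Gaussian too. This contradicts Step 2 of Section A.7. Hence $\dot v=0$.

Now use (9) in the silent regime, with $h$ an antiderivative of $V_0^{(j)}(y_j)$. It gives $\mathbb E[V_0^{(j)}(Z)^2]=0$, so $\dot\Lambda=0$ and $\dot b=0$.

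In the regime where only $i$ is non-silent,
$$\dot f_s(x)=\dot W_{\cdot i}\,(x_i-\theta_i)-W_{\cdot i}\,\dot\theta_i.$$
Thus $V^{(i)}_s=0$, and every other $V^{(j)}_s$ is an affine function of $y_i$. Taking $h=y_jV^{(j)}_s(y_i)$ gives $V^{(j)}_s=0$. So $\dot W_{\cdot i}=0$, and $\dot\theta_i=0$ because $W_{\cdot i}\ne0$. The derivative is injective.

Together with compactness and the uniqueness of the zero, this gives some $c>0$ with
$$\|\Psi(\vartheta)\|\ge c\,\|\vartheta-\vartheta^*\|\quad\text{on }\mathcal K.\tag{10}$$

*Sampling error.* Let $E_n(\xi)=\sup_{\vartheta\in\mathcal K}|\Psi_n(\vartheta)(\xi)-\Psi(\vartheta)(\xi)|$. The summands are bounded by $2$ and are Lipschitz in a finite-dimensional parameter. Their $L^2$ bracketing numbers at scale $\delta$ are therefore at most polynomial in $(1+|\xi|)/\delta$ (van der Vaart, 1998, Example 19.7). The expected supremum of the empirical process is at most a constant times the bracketing entropy integral (van der Vaart, 1998, Corollary 19.35). Hence $\mathbb EE_n(\xi)\le C(1+|\xi|)/\sqrt n$.

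Changing one observation changes $E_n(\xi)$ by at most $4/n$, so the Efron–Stein inequality gives $\operatorname{Var}E_n(\xi)\le C/n$. Integrating over $\xi$ gives $\mathbb E\|E_n\|^2\le C/n$.

Finally, by (10) and the minimising property of $\hat\vartheta_n$,
$$c\,\|\hat\vartheta_n-\vartheta^*\|\le\|\Psi_n(\hat\vartheta_n)\|+\|E_n\|\le\|\Psi_n(\vartheta^*)\|+\|E_n\|\le2\|E_n\|.$$
Squaring and taking expectations completes the proof. ∎
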